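# Best Moduli and Best Constants for Uniformly Convex and Uniformly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Azé et Penot ont établi l'équivalence de huit propriétés d'une fonction convexe continue et de sa conjuguée. Pour 54 des 56 implications, et pour tout module dans l'hypothèse, nous déterminons le meilleur module dans la conclusion, dans tout espace de Banach de dimension au moins 2. Pour les deux autres, ce module dépend de l'espace, et nous obtenons seulement la meilleure constante universelle, qui vaut 3/2.

ABSTRACT. — Azé and Penot proved the equivalence of eight properties expressing that a continuous convex function is uniformly smooth or that its conjugate is uniformly convex. They left open the best relations between the moduli. For 54 of the 56 implications, and for any modulus in the hypothesis, we determine the best modulus in the conclusion, in every Banach space of dimension at least 2. It is explicit in 50 cases and given by a martingale problem in four. For the other two implications it depends on the space, and we obtain only the best universal constant, which is 3/2. We also find all the best constants comparing the five natural moduli of a function at the same radius.

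KEY-WORDS: Uniform convexity, uniform smoothness, modulus, gage, cocoercivity, best constant, martingale.

MOTS-CLÉS : Convexité uniforme, lissité uniforme, module, cocoercivité, meilleure constante, martingale.

AMS Classification: 46B20, 47H05, 52A41.

## 1. Introduction

The smoothness of a convex function can be measured in several ways. As long as one asks only whether an algorithm converges or a problem is well posed, the choice is immaterial. It matters once a rate is wanted, because passing from one measure to another usually costs something. Following work of Vladimirov, Nesterov and Chekanov [12] and of Zălinescu [14], Azé and Penot [1, Theorem 4.10] showed that on any Banach space the uniform smoothness of a convex function $f$ is expressed equally by

- (1) a bound on the defect in Jensen's inequality,
- (2) a bound on the first order remainder,
- (3) a one-sided continuity estimate for $\partial f$,
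- (4) the uniform continuity of $\partial f$,

and by four dual properties (1\*)–(4\*), which describe the uniform convexity of $f^*$. In their introduction they raise the question of the best relations between the moduli in these properties.

For Lipschitz gradients nothing is lost in any implication. This is the Baillon–Haddad theorem and its companions ([2], [13, Theorem 3.1], [15]). For other moduli, estimates are given in [1, Section 6], [15, Section 3.5], [8] and [10]. The closest results on optimality that we know concern Hölder gradients. Berger, Absil, Jungers and Nesterov [3, Corollary 4.1] gave a constant for (2) ⇒ (4), and Zoll and Grimmer [16, Section 2.1] showed with a Huber function that it is attained.

Here we treat arbitrary moduli and all the implications. Theorem 4.2 gives the best modulus for 54 of the 56 implications, in each Banach space of dimension at least 2. Most of the entries come from combining classical estimates with a regularization of the given modulus, and the point is that they cannot be improved. The four implications from (2) or (2\*) to (1) or (1\*) need a different tool, the maximal variation of a bounded martingale.

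Theorem 5.3 gives all twenty best constants between the five moduli attached to a uniformly smooth convex function, taken at the same radius. In particular, the factor 2 of [1, Proposition 3.7] in (2) ⇒ (1) is replaced by the optimal value $1.2020\ldots$

The two remaining implications lead from (3) to (4) and to (4\*). We prove that their best modulus depends on the space, that the worst space is the plane $\ell_1^2$, and that the best universal constant is $3/2$. We do not have a formula for that modulus.

The main conclusions are gathered in Section 6.

## 2. Moduli, Gages and the Eight Properties

Throughout, $X\neq\{0\}$ is a real Banach space, $f:X\to\mathbb R$ is convex and continuous, and $g=f^*$ is its conjugate on $X^*$. The equivalent conditions of [1] include $\operatorname{dom}f=X$, so the finiteness of $f$ is no restriction. We write $x_t=(1-t)x_0+tx_1$ and $\Delta x=x_1-x_0$, and define $y_t$ and $\Delta y$ likewise.

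Let $N$ be the set of nondecreasing functions $\alpha:\mathbb R_+\to[0,+\infty]$ with $\alpha(0)=0$, and put $\alpha^*(u)=\sup_{r\ge0}(ru-\alpha(r))$. We use the terminology of [1], with a normalization at the jumps.

| Name | Condition on $\alpha\in N$ |
|---|---|
| modulus | right-continuous (also at $0$) |
| hypermodulus | $\alpha(r)=o(r)$ as $r\to0$ |
| gage | left-continuous and positive on $]0,+\infty[$ |

The conjugate of a hypermodulus is a gage. For a modulus $\mu$ and a gage $\lambda$ we set
$$\mu^{-1}(u)=\inf\{r:\mu(r)\ge u\},\qquad \lambda^{-1}(r)=\sup\{u:\lambda(u)\le r\}.$$
These are mutually inverse, order reversing bijections between moduli and gages, and $\mu^{-1}(u)\le r$ iff $u\le\mu(r)$.

DEFINITION 1. — *The eight properties are as follows. In $(1)$ and $(1^*)$ we take any $t\in\,]0,1[$ and any points of $X$, resp. of $\operatorname{dom}g$. In the others we take any $(x_0,y_0),(x_1,y_1)\in\partial f$, $x\in X$, $y\in X^*$.*

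- $(1)_\sigma$: $\ (1-t)f(x_0)+tf(x_1)\le f(x_t)+t(1-t)\sigma(|\Delta x|)$
- $(2)_\eta$: $\ f(x)\le f(x_0)+\langle x-x_0,y_0\rangle+\eta(|x-x_0|)$
- $(3)_\kappa$: $\ \langle\Delta x,\Delta y\rangle\le|\Delta x|\,\kappa(|\Delta x|)$
- $(4)_\mu$: $\ |\Delta y|\le\mu(|\Delta x|)$
- $(1^*)_\rho$: $\ (1-t)g(y_0)+tg(y_1)\ge g(y_t)+t(1-t)\rho(|\Delta y|)$
- $(2^*)_\gamma$: $\ g(y)\ge g(y_0)+\langle x_0,y-y_0\rangle+\gamma(|y-y_0|)$
- $(3^*)_\delta$: $\ \langle\Delta x,\Delta y\rangle\ge|\Delta y|\,\delta(|\Delta y|)$
- $(4^*)_\lambda$: $\ |\Delta x|\ge\lambda(|\Delta y|)$

*The admissible parameters are the hypermoduli for $(1)$ and $(2)$, the moduli for $(3)$ and $(4)$, and the gages for the starred properties.*

Our $\kappa$ and $\delta$ are the slopes $\widehat\kappa$ and $\widehat\delta$ of [1, Section 6]. We denote by $\sigma_f$ and $\eta_f$ the least functions for which (1) and (2) hold.

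DEFINITION 2. — *Let $\alpha$ be admissible for a property $(i)$. A function $\beta_0$ is best for $(i)_\alpha\Rightarrow(j)$ on $X$ if*

- *every $f$ on $X$ satisfying $(i)_\alpha$ satisfies $(j)_{\beta_0}$, and*
- *every admissible $\beta$ for which the same is true satisfies $\beta\ge\beta_0$ when $(j)$ is unstarred, and $\beta\le\beta_0$ when $(j)$ is starred.*

We collect the known facts that we need.

PROPOSITION 2.1. — *For parameters with values in $[0,+\infty]$ which vanish at $0$, the following hold.*

(a) ([1, Propositions 2.6 and 3.2]) $(1)_\sigma\Rightarrow(1^*)_{\sigma^*}$, $\ (1^*)_\rho\Rightarrow(1)_{\rho^*}$, $\ (2)_\eta\Rightarrow(2^*)_{\eta^*}$, $\ (2^*)_\gamma\Rightarrow(2)_{\gamma^*}$.

(b) ([1, Sections 3 and 4]) $(1^*)_\rho\Rightarrow(2^*)_\rho$, $\ (2^*)_\gamma\Rightarrow(3^*)_\delta$ *with* $\delta(u)=2\gamma(u)/u$, $\ (3^*)_\delta\Rightarrow(4^*)_\delta$, $\ (4)_\mu\Rightarrow(3)_\mu$. *For a modulus $\mu$,* $(4)_\mu\Leftrightarrow(4^*)_{\mu^{-1}}$.

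(c) ([12, Lemma 1], [1, Lemma 2.5]) *If $\rho_g$ is the greatest function for which $(1^*)$ holds, then $\rho_g(u)/u^2$ is nondecreasing.*

Since $\alpha^{**}\le\alpha$, it follows that $(1)_\sigma\Leftrightarrow(1^*)_{\sigma^*}$, that $(2)_\eta\Leftrightarrow(2^*)_{\eta^*}$, and that $(1)_\sigma\Rightarrow(2)_\sigma$.

Two regularizations will be used. For a gage $\alpha$ let
$$\widetilde\alpha(u)=\sup_{0<c\le1}c^{-2}\alpha(cu).$$
This is a gage, and it is the least majorant of $\alpha$ whose quotient by $u^2$ is nondecreasing. For a modulus $\alpha$ let
$$\underline\alpha(r)=\inf\{\alpha(r_1)+\dots+\alpha(r_n):\ n\ge1,\ r_k\ge0,\ r_1+\dots+r_n=r\}.$$
This function is finite, nondecreasing, subadditive and at most $\alpha$. Hence it is a continuous modulus.

## 3. Reduction to Lines

For $y,z\in X^*$ with $|z|=1$, we call $\psi(v)=g(y+vz)$ a *trace* of $g$, provided $\psi\not\equiv+\infty$. A subgradient of a trace need not come from a subgradient of $g$. We get round this by renorming, in the spirit of Borwein's refinement [4] of the Brøndsted–Rockafellar theorem.

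LEMMA 3.1. — *The conjugate of a trace is finite on $\mathbb R$. For a gage $\gamma$, property $(2^*)_\gamma$ holds iff every trace satisfies*
$$\psi(v_1)\ge\psi(v_0)+a_0(v_1-v_0)+\gamma(|v_1-v_0|)\qquad(a_0\in\partial\psi(v_0),\ v_1\in\mathbb R).\tag{3.1}$$
*For a gage $\delta$, property $(3^*)_\delta$ holds iff every trace satisfies*
$$(a_1-a_0)(v_1-v_0)\ge|v_1-v_0|\,\delta(|v_1-v_0|)\qquad(a_i\in\partial\psi(v_i)).\tag{3.2}$$

*Proof.* — The function $F(a)=\inf\{f(x)-\langle x,y\rangle:\langle x,z\rangle=a\}$ is convex, never equals $+\infty$, and has conjugate $\psi$. As $\psi$ is proper, $F$ has an affine minorant. So $F$ is finite and $F=\psi^*$.

The "if" parts hold because $(x,y+vz)\in\partial f$ implies $\langle x,z\rangle\in\partial\psi(v)$.

For the converse, let $a_i\in\partial\psi(v_i)$ and $w_i=y+v_iz$ for $i=0,1$, and let $\varepsilon>0$. Since $F(a_i)=a_iv_i-\psi(v_i)$, there are $x_i\in X$ with
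$$\langle x_i,z\rangle=a_i,\qquad f(x_i)+g(w_i)-\langle x_i,w_i\rangle\le\varepsilon^2 .$$
Give $X$ the equivalent norm $\|\cdot\|$ whose unit ball is $B_X+[-x_0,x_0]+[-x_1,x_1]$. Its dual norm is $\|w\|=|w|+|\langle x_0,w\rangle|+|\langle x_1,w\rangle|$. The Brøndsted–Rockafellar theorem [6] provides $(x_i',w_i')\in\partial f$ with $\|x_i'-x_i\|\le\varepsilon$ and $\|w_i'-w_i\|\le\varepsilon$. Thus, for $i,j\in\{0,1\}$,
$$|w_i'-w_i|\le\varepsilon,\qquad|\langle x_j',w_i'-w_i\rangle|\le\varepsilon(1+\varepsilon),\qquad|\langle x_i',z\rangle-a_i|\le\varepsilon(1+|a_0|+|a_1|).$$
Write $(3^*)_\delta$ for the two pairs $(x_i',w_i')$ and let $\varepsilon\to0$. Since $\delta$ is lower semicontinuous, we get (3.2).

For (3.1), make the construction with both pairs equal to $(v_0,a_0)$. Apply $(2^*)_\gamma$ to $(x_0',w_0')$ and the point $y+v_1z$, and use the lower semicontinuity of $g$ and $\gamma$. $\square$

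The "if" parts apply equally to subgradients of $g$ lying in $X^{**}$. So our versions of (2\*) and (3\*) agree with those of [1].

PROPOSITION 3.2. — *For admissible parameters:*

(a) $(1^*)_\rho\Rightarrow(1^*)_{\widetilde\rho}$ *and* $(2^*)_\gamma\Rightarrow(2^*)_{\widetilde\gamma}$;

(b) $(3)_\kappa\Rightarrow(3)_{\underline\kappa}$ *and* $(4)_\mu\Rightarrow(4)_{\underline\mu}$;

(c) $(3^*)_\delta\Rightarrow(3^*)_{\omega^{-1}}$, *where* $\omega=\underline{\delta^{-1}}$.

*Proof.* — (a) The first implication is Proposition 2.1(c). For the second, fix a trace $\psi$. Let $H(u)$ be the infimum of $\psi(v_1)-\psi(v_0)-a_0(v_1-v_0)$ over $|v_1-v_0|=u$ and $a_0\in\partial\psi(v_0)$. By Lemma 3.1 we have $H\ge\gamma$, and it suffices to prove that $H(u)/u^2$ is nondecreasing.

Let $0<u<u'$, $a_0\in\partial\psi(v_0)$, $|v_1-v_0|=u'$ and $\psi(v_1)<+\infty$. The point $v$ of $[v_0,v_1]$ at distance $u$ from $v_0$ is interior to $\operatorname{dom}\psi$, so we may choose $a\in\partial\psi(v)$. Adding two of the inequalities that define $H(u)$ gives $(a-a_0)(v-v_0)\ge2H(u)$. Hence
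$$\psi(v_1)-\psi(v_0)-a_0(v_1-v_0)\ge H(u)+(a-a_0)(v_1-v)\ge H(u)\Big(1+2\,\frac{u'-u}{u}\Big).$$
The last expression is therefore a lower bound for $H(u')$. Iterating along a geometric progression from $u$ to $u'$, we obtain
$$H(u')\ge H(u)\big(1+2((u'/u)^{1/n}-1)\big)^n\longrightarrow H(u)(u'/u)^2 .$$

(b) Cut $[x_0,x_1]$ into consecutive segments of lengths $r_k$, choose a subgradient at each new point, and add the inequalities. In the case of (3), first divide the $k$-th inequality by $r_k$.

(c) Inequality (3.2) says that the finite convex function $\psi^*$ satisfies (4) with modulus $\delta^{-1}$. By (b) it satisfies $(4)_\omega$, which is (3.2) with gage $\omega^{-1}$. $\square$

The next integration argument is standard (compare [14] and [15, Section 3.5]).

PROPOSITION 3.3. — *For $\kappa\in N$, property $(3)_\kappa$ implies $(1)_\sigma$ with $\sigma(r)=\int_0^r\kappa$.*

*Proof.* — Let $r=|\Delta x|>0$ and $\varphi(s)=f(x_s)$. Then
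$$\frac{(1-t)\varphi(0)+t\varphi(1)-\varphi(t)}{t(1-t)}=\int_0^1\big(\varphi'(t+s(1-t))-\varphi'(t-st)\big)\,ds\le\int_0^1r\,\kappa(sr)\,ds.\qquad\square$$

We turn to $(2^*)\Rightarrow(1^*)$. Building a convex function as the value of a martingale problem is an idea of Pisier [11] and Burkholder [7]. A related construction with trees is used in [9].

DEFINITION 3. — *Let $\gamma$ be a gage, $u>0$ and $s\in[0,u]$. Put*
$$V_u(s)=\sup\ \mathbb E\sum_{k=1}^n\gamma(|M_k-M_{k-1}|),$$
*the supremum being over all $n$ and all martingales $M_0=s,M_1,\dots,M_n$ with values in $[0,u]$, on finite probability spaces. Put $\gamma^\sharp(0)=0$ and*
$$\gamma^\sharp(u)=\inf_{0<t<1}\frac{V_u(tu)}{t(1-t)} .$$

PROPOSITION 3.4. — *Let $\gamma$ be a gage.*

(a) $(2^*)_\gamma\Rightarrow(1^*)_{\gamma^\sharp}$.

(b) *If $u>0$ and $\gamma^\sharp(u)<+\infty$, there is a convex function $\varphi:\mathbb R\to\mathbb R$ which satisfies $(2^*)_\gamma$ and for which $(1^*)_\beta$ forces $\beta(u)\le\gamma^\sharp(u)$.*

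*Proof.* — (a) Let $y_0,y_1\in\operatorname{dom}g$, $u=|\Delta y|>0$ and $\psi(v)=g(y_{v/u})$. Let $(M_k)$ be as in Definition 3, with $M_0=tu$. When $M_{k-1}\in\,]0,u[$, apply (3.1) with $v_0=M_{k-1}$ and $v_1=M_k$, and take the conditional expectation. When $M_{k-1}$ is an endpoint, $M_k=M_{k-1}$. Summing over $k$ gives
$$\psi(tu)+\mathbb E\sum_k\gamma(|M_k-M_{k-1}|)\le\mathbb E\,\psi(M_n)\le(1-t)\psi(0)+t\psi(u).$$

(b) Write $V=V_u$. Concatenating martingales shows that
$$V(s)\ge\mathbb E\big[V(Z)+\gamma(|Z-s|)\big]\tag{3.3}$$
for every finitely valued $Z$ in $[0,u]$ with mean $s$. Since $V$ is finite at an interior point, it is finite everywhere. It is also concave and nonnegative, hence bounded.

Let $s\in\,]0,u[$. Applied to two-valued $Z$, (3.3) shows that the slopes of $v\mapsto V(v)+\gamma(|v-s|)$ measured from $s$ to the right are at most those measured to the left. So there is $b\in\mathbb R$ with
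$$V(v)+\gamma(|v-s|)\le V(s)+b(v-s)\qquad(0\le v\le u).$$
If $V$ is differentiable at $s$, then necessarily $b=V'(s)$.

Let $\psi=-V$ on $]0,u[$, extended by continuity to $[0,u]$ and by $+\infty$ elsewhere. Then (3.1) holds when $v_0$ is a point of differentiability and $v_1\in\,]0,u[$. By the lower semicontinuity of $\gamma$, it holds for all $v_0,v_1\in[0,u]$ when $a_0$ is a finite one-sided derivative at $v_0$. It then holds for every $a_0\in\partial\psi(v_0)$: compare $a_0$ with the one-sided derivative on the side of $v_1$.

Thus $\varphi=\psi^*$, which is finite, satisfies $(2^*)_\gamma$. Finally $\psi(0)\le0$ and $\psi(u)\le0$, so $(1-t)\psi(0)+t\psi(u)-\psi(tu)\le V(tu)$ for all $t\in\,]0,1[$. $\square$

## 4. Extremal Functions and the Best Moduli

Examples on $\mathbb R$ can be carried to any $X$. Choose $d\in X$ and $z\in X^*$ with $|d|=|z|=\langle d,z\rangle=1$, and set $f=\varphi(\langle\cdot,z\rangle)$. Then $g(vz)=\varphi^*(v)$, $g=+\infty$ outside $\mathbb Rz$, and $\partial f(x)=\partial\varphi(\langle x,z\rangle)z$. So $f$ has one of the eight properties, with a given parameter in $N$, iff $\varphi$ has it.

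On $\mathbb R$, however, (3\*) and (4\*) coincide, and separating them requires a second variable.

LEMMA 4.1. — *Suppose $\dim X\ge2$. Let $\omega$ be a subadditive modulus and $\Omega(r)=\int_0^r\omega$. Let $u>0$ satisfy $\omega^{-1}(u)<+\infty$, and let $0<\varepsilon<1/2$. Then there are a convex function $f$ on $X$ satisfying $(4)_\omega$ and pairs $(x_0,y_0),(x_1,y_1)\in\partial f$ such that*
$$|\Delta y|\ge(1-2\varepsilon)u,\qquad\langle\Delta x,\Delta y\rangle=2(1+2\varepsilon)\,\Omega^*(u).$$

*Proof.* — Put $\ell=\omega^{-1}$, $P=\Omega^*=\int_0^{\,\cdot}\ell$, $A=P(u)$ and $L=\ell(u)$. As $\omega$ is continuous, $\omega(\ell(s))=s$ on $[0,u]$. Subadditivity then gives
$$\ell(s')-\ell(s)\ge\ell(s'-s)\qquad(0\le s\le s'\le u).\tag{4.1}$$
It also gives $\omega(1)>0$ and $\omega(r)\ge\frac12\omega(1)\min(1,r)$.

Define a convex Lipschitz function on $\mathbb R^2$ by
$$F(a,b)=\max\big\{av+bw-\max(P(v),\,P(u-v)+w):\ 0\le v\le u,\ |w|\le A\big\}.$$
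Let $\theta$ be the point of $[0,1]$ nearest to $b$, and let $\psi_\theta(v)=(1-\theta)P(v)+\theta P(u-v)$. The maximum in $w$ is attained at $-A$ if $b<0$, at $P(v)-P(u-v)$ if $0\le b\le1$, and at $A$ if $b>1$. Therefore
$$F(a,b)=\max_{0\le v\le u}\big(av-\psi_\theta(v)\big)+A|b-\theta| .$$

Suppose $v<v'$ are maximizers for $(a,\theta)$ and $(a',\theta')$ respectively. Take $v<s<s'<v'$, with $s,s'$ outside a countable set, so that $\psi_\theta'(s)=(1-\theta)\ell(s)-\theta\ell(u-s)$, and likewise at $s'$. By (4.1),
$$a'-a\ge\psi_{\theta'}'(s')-\psi_\theta'(s)\ge\ell(s'-s)-L|\theta-\theta'| .$$
Hence $v'-v\le\omega(|a-a'|+L|\theta-\theta'|)$. So the maximizer is unique, it equals $\partial_aF$, and
$$|\partial_aF(a,b)-\partial_aF(a',b')|\le\omega(|a-a'|+L|b-b'|).\tag{4.2}$$

Let $G$ be the convolution of $F$, in the variable $b$ only, with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Then $G$ is convex and $C^1$, $\partial_aG$ satisfies (4.2), and $\partial_bG$ is bounded and Lipschitz. At $a=0$ the maximizer is $0$ for $b\le0$ and $u$ for $b\ge1$. Consequently
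$$\nabla G(0,-\varepsilon)=(0,-A),\qquad\nabla G(0,1+\varepsilon)=(u,A).$$

Choose independent unit vectors $z,z'\in X^*$ and $\tau\in\,]0,1]$, and set
$$f(x)=G\big((1-\varepsilon)\langle x,z\rangle,\ \tau\langle x,z'\rangle\big).$$
For $|x-x'|=r$ we have, with $C$ independent of $\tau$,
$$|f'(x)-f'(x')|\le(1-\varepsilon)\,\omega\big((1-\varepsilon+L\tau)r\big)+C\tau\min(1,r).$$
For small $\tau$ this is at most $\omega(r)$.

Finally, choose $x_0,x_1\in\ker z$ with $\tau\langle x_0,z'\rangle=-\varepsilon$ and $\tau\langle x_1,z'\rangle=1+\varepsilon$. Then $\Delta y=(1-\varepsilon)uz+2A\tau z'$ and $\langle\Delta x,\Delta y\rangle=2A(1+2\varepsilon)$. It remains to take $\tau$ so small that $2A\tau\le\varepsilon u$. $\square$

To each hypothesis, with an admissible parameter, we now attach a regularized parameter.

| Hypothesis | Regularized parameter | Derived function |
|---|---|---|
| $(1)_\sigma$, $(1^*)_\rho$, $(2)_\eta$, $(2^*)_\gamma$ | $Q=\widetilde{\sigma^*}$, $\widetilde\rho$, $\widetilde{\eta^*}$, $\widetilde\gamma$ respectively | $\Lambda(u)=2Q(u)/u$ |
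| $(3)_\kappa$, $(4)_\mu$, $(4^*)_\lambda$, $(3^*)_\delta$ | $\omega=\underline\kappa$, $\underline\mu$, $\underline{\lambda^{-1}}$, $\underline{\delta^{-1}}$ respectively | $\Omega(r)=\int_0^r\omega$ |

With the convention $\Lambda(0)=0$, the function $\Lambda$ is a gage.

THEOREM 4.2. — *Let $X$ be a Banach space with $\dim X\ge2$. For every admissible parameter in the hypothesis, the best parameter in the conclusion on $X$ is given by the following table, in which two entries are left blank.*

| Hypothesis | $(1)$ | $(1^*)$ | $(2)$ | $(2^*)$ | $(3)$ | $(3^*)$ | $(4)$ | $(4^*)$ |
|---|---|---|---|---|---|---|---|---|
| $(1)$ or $(1^*)$ | $Q^*$ | $Q$ | $Q^*$ | $Q$ | $\Lambda^{-1}$ | $\Lambda$ | $\Lambda^{-1}$ | $\Lambda$ |
| $(2)$ or $(2^*)$ | $(Q^\sharp)^*$ | $Q^\sharp$ | $Q^*$ | $Q$ | $\Lambda^{-1}$ | $\Lambda$ | $\Lambda^{-1}$ | $\Lambda$ |
| $(3)$ | $\Omega$ | $\Omega^*$ | $\Omega$ | $\Omega^*$ | $\omega$ | $2\Omega^*(u)/u$ | | |
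| $(4)$ or $(4^*)$ | $\Omega$ | $\Omega^*$ | $\Omega$ | $\Omega^*$ | $\omega$ | $2\Omega^*(u)/u$ | $\omega$ | $\omega^{-1}$ |
| $(3^*)$ | $\Omega$ | $\Omega^*$ | $\Omega$ | $\Omega^*$ | $\omega$ | $\omega^{-1}$ | $\omega$ | $\omega^{-1}$ |

*Proof.* — By Propositions 2.1 and 3.2, the hypotheses of the five rows are equivalent respectively to
$$(1^*)_Q,\quad(2^*)_Q,\quad(3)_\omega,\quad(4)_\omega,\quad(3^*)_{\omega^{-1}} .$$
Propositions 2.1, 3.3 and 3.4 give the two chains
$$(1^*)_Q\Rightarrow(2^*)_Q\Rightarrow(3^*)_\Lambda\Rightarrow(4^*)_\Lambda\Rightarrow(4)_{\Lambda^{-1}}\Rightarrow(3)_{\Lambda^{-1}},$$
$$(3^*)_{\omega^{-1}}\Rightarrow(4^*)_{\omega^{-1}}\Leftrightarrow(4)_\omega\Rightarrow(3)_\omega\Rightarrow(1)_\Omega\Rightarrow(1^*)_{\Omega^*}\Rightarrow(2^*)_{\Omega^*}\Rightarrow(3^*)_{2\Omega^*(u)/u},$$
as well as $(2^*)_Q\Rightarrow(1^*)_{Q^\sharp}$. Together with Proposition 2.1(a) and $\Omega^{**}=\Omega$, these show that every entry is a valid conclusion.

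Now let $\beta$ be an admissible parameter which is a valid conclusion in a given row and column. We compare it with the entry.

*Columns $(1)$ and $(2)$.* The gage $\beta^*$ is valid in the corresponding starred column. If the entry $\beta_0$ of that column is best, then $\beta^*\le\beta_0$, and so $\beta\ge\beta^{**}\ge\beta_0^*$. Hence these two columns follow from the columns $(1^*)$ and $(2^*)$.

*First two rows.* The entry $Q^\sharp$ is best by Proposition 3.4(b). For the other entries, let $u>0$ with $Q(u)<+\infty$. Put $\psi(v)=Q(u)v^2/u^2$ on $[0,u]$ and $\psi=+\infty$ elsewhere, and let $\varphi_u=\psi^*$. This is a Huber function, as in [16, formula (2.2)].

Since $Q(v)/v^2$ is nondecreasing, $\varphi_u$ satisfies $(1^*)_Q$, and hence $(2^*)_Q$. The graph of $\partial\varphi_u$ contains $(0,0)$ and $(\Lambda(u),u)$. Therefore:

- in columns $(1^*)$ and $(2^*)$, $\beta(u)\le Q(u)$;
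- in columns $(3^*)$ and $(4^*)$, $\beta(u)\le\Lambda(u)$;
- in columns $(3)$ and $(4)$, $\beta(\Lambda(u))\ge u$, that is, $\beta^{-1}(u)\le\Lambda(u)$.

These bounds are trivial when $Q(u)=+\infty$. The last one gives $\beta\ge\Lambda^{-1}$.

*Last three rows.* Let $\varphi(a)=\Omega(\max(a,0))$. By subadditivity $\varphi$ satisfies $(4)_\omega$. Being defined on $\mathbb R$, it also satisfies $(3^*)_{\omega^{-1}}$, so it meets the hypotheses of all three rows.

The graph of $\partial\varphi$ contains $(0,0)$ and $(r,\omega(r))$, and $\varphi^*=\Omega^*$ on $\mathbb R_+$. This gives $\beta\le\Omega^*$ in columns $(1^*)$ and $(2^*)$, and $\beta\ge\omega$ in columns $(3)$ and $(4)$. By inversion it gives $\beta\le\omega^{-1}$ in columns $(3^*)$ and $(4^*)$.

There remain the entries $2\Omega^*(u)/u$. If $\omega^{-1}(u)<+\infty$, apply Lemma 4.1 and let $\varepsilon\to0$. Left-continuity gives $u\beta(u)\le2\Omega^*(u)$. If only $\Omega^*(u)<+\infty$, then $\omega^{-1}$ is finite on $[0,u[$, and we use left-continuity once more. $\square$

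As a by-product, the restrictions on $\sigma_f$ found in [1, Corollary 2.7] are the only ones.

COROLLARY 4.3. — *For a finite hypermodulus $\sigma$ the following are equivalent:*

(a) *$\sigma$ is convex and $\sigma(r)/r^2$ is nonincreasing;*

(b) *$\sigma=\sigma_f$ for some continuous convex $f$ on some Banach space;*

(c) *$\sigma=\eta_f$ for some such $f$;*

(d) *$\sigma=\sigma_f=\eta_f$ for some such $f$ on $\ell_1$.*

*Proof.* — Conjugation exchanges the conditions "$\alpha(r)/r^2$ nonincreasing" and "$\alpha(u)/u^2$ nondecreasing". In case (b) or (c), put $Q=\widetilde{\sigma^*}$. Propositions 2.1 and 3.2 and the minimality of $\sigma$ give $\sigma\le Q^*\le\sigma^{**}\le\sigma$. So $\sigma=Q^*$, and (a) follows.

Assume (a), with $\sigma\neq0$. Then $Q=\sigma^*$ satisfies $\widetilde Q=Q$ and $Q^*=\sigma$. Let $(u_n)$ be dense in $\{u>0:Q(u)<+\infty\}$, and set $f(x)=\sum_n\varphi_{u_n}(x_n)$ on $\ell_1$.

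Each $\varphi_{u_n}$ satisfies $(1)_\sigma$ and $0\le\varphi_{u_n}(a)\le\sigma(|a|)$. Since $\sigma$ is superadditive, $0\le f(x)\le\sigma(|x|)$ and $f$ satisfies $(1)_\sigma$. Moreover $\eta_f(r)\ge\varphi_{u_n}(r)\ge ru_n-Q(u_n)$ for every $n$. Hence $\sigma\le\eta_f\le\sigma_f\le\sigma$, which is (d). $\square$

## 5. The Best Constants and the Geometry of the Space

In this section $f$ is uniformly smooth, that is, it has the eight properties. In particular it is $C^1$. For $r>0$, and with $y_i=f'(x_i)$, put
$$\widehat\eta_f(r)=\frac{\eta_f(r)}r,\qquad\widehat\sigma_f(r)=\frac{\sigma_f(r)}r,\qquad\kappa_f(r)=\sup_{|\Delta x|=r}\frac{\langle\Delta x,\Delta y\rangle}r,$$
$$\mu_f(r)=\sup_{|\Delta x|\le r}|\Delta y|,\qquad\nu_f(r)=\sup\{|\Delta y|:\langle\Delta x,\Delta y\rangle\le r|\Delta y|\}.$$
The function $\nu_f$ represents (3\*): for a gage $\delta$, property $(3^*)_\delta$ means $\nu_f\le\delta^{-1}$. By convexity along rays, $\widehat\eta_f$ and $\kappa_f$ are nondecreasing.

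Let $\xi_0=0.3574\ldots$ be the root in $]0,\frac12[$ of $e^\xi=4\xi$, and let
$$c_0=4-\frac1{\xi_0}=1.2020\ldots$$

LEMMA 5.1. — *Let $\varphi$ be a convex $C^1$ function on $\mathbb R$ such that*
$$\varphi(s\pm1)\le\varphi(s)\pm\varphi'(s)+1\qquad(s\in\mathbb R).\tag{5.1}$$
*Then $(1-t)\varphi(0)+t\varphi(1)-\varphi(t)\le c_0\,t(1-t)$ for $0\le t\le1$. The constant $c_0$ cannot be lowered, even if $\varphi'$ is required to be Lipschitz.*

*Proof.* — Let $U=\varphi'(1)-\varphi'(0)$. By (5.1), $U\le2$. Let $p_0\ge0$ and $p_1\ge0$ be the differences between $\varphi$ and its tangents at $0$ and at $1$. Then
$$(1-t)\varphi(0)+t\varphi(1)-\varphi(t)=Ut(1-t)-\big((1-t)p_0(t)+tp_1(t)\big).\tag{5.2}$$
We may therefore assume $U>1$. Put $\xi=1-1/U\in\,]0,\frac12]$, so that $1+U\xi=U$. We have $p_0(s)-p_1(s)=U(s-s_0)$ for some $s_0\in[0,1]$. By the symmetry $s\mapsto1-s$ we may assume $t=s_0+\theta\xi$ with $\theta\ge0$.

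Let $E(b)=e^{-b}-1+b$. The quotient $E(b)/b^2=\int_0^1(1-h)e^{-bh}\,dh$ is nonincreasing and at most $\frac12$. In particular $4E(\xi)\le\xi$.

The function $p_0$ also satisfies (5.1), and $p_0(s-1)\ge0$. Hence $p_0'\le1+p_0$, so $(1+p_0(s))e^{-s}$ is nonincreasing. Moreover $1+p_0(s_0+\xi)\ge1+U\xi=U$. If $\theta\le1$ and $b=(1-\theta)\xi$, it follows that $1+p_0(t)\ge Ue^{-b}$, and so
$$p_1(t)=p_0(t)-U(\xi-b)\ge UE(b)\ge U(1-\theta)^2E(\xi).$$
For every $\theta\ge0$ we therefore have
$$(1-t)p_0(t)+tp_1(t)=p_1(t)+(1-t)U\xi\theta\ge UE(\xi)\big[(1-\theta)_+^2+4(1-t)\theta\big].$$
The bracket is at least $4t(1-t)$. This is clear for $\theta\ge1$, and for $\theta\le1$ the difference equals $(1-\theta-2(1-t))^2$.

By (5.2), the desired inequality holds with the constant
$$\frac{1-4E(\xi)}{1-\xi}=4+\frac{1-4e^{-\xi}}{1-\xi}.$$
The derivative of this expression is $(1-4\xi e^{-\xi})/(1-\xi)^2$. Its maximum on $[0,\frac12]$ is thus attained at $\xi_0$, and it equals $c_0$.

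For optimality, take $\xi=\xi_0$, $U=1/(1-\xi)$ and
$$\varphi(s)=U\Big(\tfrac12|s|+E\big((\xi-|s|)_+\big)\Big).$$
This function is even. It is convex because $\varphi'(0+)=U(e^{-\xi}-\frac12)>0$. The function $p(s)=\varphi(s)+Us/2$ is nonnegative. It equals $0$ for $s\le-\xi$, $Ue^{s-\xi}-1$ for $0\le s\le\xi$, and $Us$ for $s\ge\xi$.

Consider $D(s)=\varphi(s-1)-\varphi(s)+\varphi'(s)=p(s-1)-p(s)+p'(s)$.

- For $s<0$, $D(s)\le p'(s)\le U/2\le1$.
- For $0<s\le\xi$, $D(s)=p'(s)-p(s)=1$.
- For $s\ge\xi$, $D(s)=p(s-1)-U(s-1)$, which is nonincreasing.

By evenness, (5.1) holds for all $s\ne0$. On the other hand, $4(\varphi(\frac12)-\varphi(0))=U(1-4E(\xi))=c_0$.

Convolutions of $\varphi(\cdot-\frac12)$ with smooth densities of small support satisfy (5.1), have Lipschitz derivatives, and converge pointwise. This proves optimality. $\square$

Let $C(X)$ be the least constant such that $\mu_f\le C(X)\kappa_f$ for all uniformly smooth convex $f$ on $X$.

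LEMMA 5.2. — *Let $X$ be a normed plane and $d\in X$ a unit vector. Let $p,q\in X^*$ satisfy*
$$|p|,\ |q|,\ |p-q|\le1,\qquad\langle d,p\rangle=\langle d,q\rangle=\tfrac12 .$$
*Suppose that $d$ is the only point of $B_X$ at which $q\ge\frac12$. Then $C(X)\ge|p+q|$.*

*Proof.* — Let $h=\max(0,\,p,\,q,\,p+q-\frac12)$. Where it exists, the derivative of $h$ is one of $0,p,q,p+q$. The differences between these have norm at most $1$, except possibly $\pm(p+q)$. Moreover $q\le0$ wherever $h'=0$, and $q\ge\frac12$ wherever $h'=p+q$.

Hence, at points of differentiability with $|\Delta x|=r>1$,
$$\langle\Delta x,\Delta y\rangle\le\max(r,m(r)),\qquad m(r)=\max\{\langle x,p+q\rangle:|x|\le r,\ \langle x,q\rangle\ge\tfrac12\}.$$
By compactness and the hypothesis on $q$, $m(r)\to1$ as $r\downarrow1$. By averaging, the same bound holds for any mollification $f$ of $h$, and such an $f$ has a Lipschitz derivative.

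Put $s=(r-1)/2$. Near $-sd$ we have $h'=0$, and near $(1+s)d$ we have $h'=p+q$. So $\mu_f(r)\ge|p+q|$ if the mollifier has small enough support, while $\kappa_f(r)\le\max(1,m(r)/r)$. Let $r\downarrow1$. $\square$

THEOREM 5.3. — *For every uniformly smooth convex function $f$ on a Banach space,*
$$\widehat\eta_f\le\widehat\sigma_f\le\kappa_f\le\mu_f\le\nu_f\le2\widehat\eta_f,\qquad\widehat\sigma_f\le c_0\,\widehat\eta_f,\qquad\mu_f\le\widehat\eta_f+\tfrac12\kappa_f .$$
*The best constants $C$ in the inequalities "row $\le C\cdot$ column", at the same radius, are as follows.*

| | $\widehat\eta_f$ | $\widehat\sigma_f$ | $\kappa_f$ | $\mu_f$ | $\nu_f$ |
|---|---|---|---|---|---|
| $\widehat\eta_f$ | | $1$ | $1$ | $1$ | $1$ |
| $\widehat\sigma_f$ | $c_0$ | | $1$ | $1$ | $1$ |
| $\kappa_f$ | $2$ | $2$ | | $1$ | $1$ |
| $\mu_f$ | $2$ | $2$ | $3/2$ | | $1$ |
| $\nu_f$ | $2$ | $2$ | $2$ | $2$ | |

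*The constant $3/2$ is best on $\ell_1^2$. All the others are best on every Banach space of dimension at least $2$.*

*Proof.* — The first four inequalities of the chain follow from $(1)_\sigma\Rightarrow(2)_\sigma$, Proposition 3.3 and $\langle\Delta x,\Delta y\rangle\le|\Delta x||\Delta y|$. By Proposition 2.1, for all pairs in $\partial f$ and all $r>0$,
$$\langle\Delta x,\Delta y\rangle\ge2\eta_f^*(|\Delta y|)\ge2r\big(|\Delta y|-\widehat\eta_f(r)\big).\tag{5.3}$$
If $\langle\Delta x,\Delta y\rangle\le r|\Delta y|$, this gives $|\Delta y|\le2\widehat\eta_f(r)$. If $|\Delta x|\le r$, the left side is at most $r\kappa_f(r)$, and we get $|\Delta y|\le\widehat\eta_f(r)+\frac12\kappa_f(r)$.

Next, let $|\Delta x|=r$ and $K>\eta_f(r)$. Lemma 5.1 applied to $s\mapsto f(x_s)/K$ gives $\sigma_f(r)\le c_0K$. All the inequalities in the table now follow.

We turn to optimality. Examples on $\mathbb R$ are carried to $X$ as in Section 4.

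*The entries $1$.* If $\varphi'(a)=\min(1,a_+)$, then $\nu_\varphi\le1$, while $\widehat\eta_\varphi(r)\to1$ as $r\to\infty$.

*The entry $c_0$.* This is the second assertion of Lemma 5.1.

*The entries $2$ in the first two columns.* For $\varphi(a)=a^2/2$ we have $\widehat\eta_\varphi(r)=\widehat\sigma_\varphi(r)=r/2$ and $\kappa_\varphi(r)=\mu_\varphi(r)=\nu_\varphi(r)=r$.

*The other two entries $2$.* For $0<\varepsilon<\frac12$, put
$$\omega(r)=n+\min\big(1,(r-n)/\varepsilon\big)\qquad(n\le r\le n+1,\ n=0,1,2,\dots).$$
Then $\varepsilon\omega(r)$ is the largest measure of the intersection of $\mathbb Z+[0,\varepsilon]$ with an interval of length $r$. So $\omega$ is subadditive.

We have $\omega^{-1}\le\varepsilon$ on $[0,1]$ and $\omega^{-1}\le1+\varepsilon$ on $[1,2]$. Fix $u\in\,]1,2[$. Then $\Omega^*(u)\le u-1+2\varepsilon$, and hence $2(1+2\varepsilon)\Omega^*(u)\le(1-2\varepsilon)u$ for small $\varepsilon$. Lemma 4.1 yields $f$ with $\kappa_f(1)\le\mu_f(1)\le1$ and $\nu_f(1)\ge(1-2\varepsilon)u$. Let $\varepsilon\to0$, and then $u\to2$.

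*The entry $3/2$.* Apply Lemma 5.2 in $\ell_1^2$ with $d=(1,0)$, $p=(\frac12,1)$ and $q=(\frac12,b)$, where $0\le b<\frac12$. Then $|p+q|=1+b$, and we let $b\to\frac12$. $\square$

The last result of this section concerns the two blank entries of Theorem 4.2. Since (4) and (4\*) are equivalent by inversion, it suffices to consider (4).

PROPOSITION 5.4. — *Let $\kappa$ be a modulus, $\omega=\underline\kappa$ and $\Omega(r)=\int_0^r\omega$.*

(a) *On any Banach space, $(3)_\kappa$ implies $(4)_\mu$ with $\mu(r)=\sup\{u:2\Omega^*(u)\le r\omega(r)\}\le\frac32\omega(r)$.*

(b) *If $(3)_\kappa\Rightarrow(4)_\mu$ holds on $\ell_1^2$ for some modulus $\mu$, then it holds on every Banach space.*

(c) *For a Hilbert space $H$ with $\dim H\ge2$, we have $\sqrt7/2\le C(H)\le1.49$. As $C(\ell_1^2)=3/2$, the best modulus in $(3)\Rightarrow(4)$ depends on the space.*

*Proof.* — (a) With $r=|\Delta x|$, the valid implications of Theorem 4.2 give $2\Omega^*(|\Delta y|)\le\langle\Delta x,\Delta y\rangle\le r\omega(r)$. The bound by $\frac32\omega(r)$ follows from $\Omega^*(u)\ge r(u-\omega(r))$.

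(b) Write $\Delta x=|\Delta x|d$ with $|d|=1$, and let $d'$ be any unit vector. The map $(a,b)\mapsto ad+bd'$ has norm $1$ on $\ell_1^2$. So $(a,b)\mapsto f(x_0+ad+bd')$ satisfies $(3)_\kappa$, and hence $(4)_\mu$. This gives $|\langle d',\Delta y\rangle|\le\mu(|\Delta x|)$.

(c) For the lower bound, apply Lemma 5.2 in the Euclidean plane with $d=(1,0)$, $p=(\frac12,\frac{\sqrt3}2)$ and $q=(\frac12,0)$. Then compose with an orthogonal projection of $H$ onto a plane.

For the upper bound, by scaling we may suppose that $\kappa_f(1)\le1$ and $|\Delta x|\le1$. Assume that $m=|\Delta y|>1.49$, and put $\alpha=\langle\Delta x,\Delta y\rangle\le1$. By (5.3), $\alpha\ge2(m-1)$.

The first order remainders from $x_0$ to $x_1$ and from $x_1$ to $x_0$ add up to $\alpha$. After exchanging the two points if necessary, translating, and subtracting an affine function, we may therefore assume
$$x_0=0,\quad f(0)=0,\quad y_0=0,\quad f(x_1)\ge\alpha/2 .$$
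Write $y_1=mn$ with $|n|=1$. Then $\langle n,x_1\rangle=\alpha/m\ge2-2/m>0.657$. With $s=0.89$,
$$\big|sn-\tfrac14x_1\big|^2\le0.7921-0.445\cdot0.657+0.0625<\tfrac9{16}.$$
So $sn=\frac14x_1+\frac34w$ with $|w|\le1$.

Along each ray from $0$, the slope of $f$ is at most $1$ within the unit ball. Thus $f(w)\le1$ and
$$f(x_1)+m-\alpha\le f(n)\le f(sn)+1-s\le\tfrac14f(x_1)+\tfrac34+0.11 .$$
Hence $m\le\frac58\alpha+0.86\le1.485$, a contradiction. $\square$

## 6. Summary and Discussion

The 56 implications between the eight properties divide as follows, for $\dim X\ge2$.

| Implications | Number | Best parameter | Extremal functions |
|---|---|---|---|
| from $(2),(2^*)$ to $(1),(1^*)$ | 4 | $(Q^\sharp)^*$ or $Q^\sharp$ | Proposition 3.4 |
| from $(3),(4),(4^*)$ to $(3^*)$ | 3 | $2\Omega^*(u)/u$ | Lemma 4.1 |
| from $(3)$ to $(4),(4^*)$ | 2 | depends on $X$; best universal constant $3/2$ | Lemma 5.2, for the constant |
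| all others | 47 | explicit (Theorem 4.2) | $\varphi_u$ and $\Omega(a_+)$ |

When $Q$ is quadratic, the orthogonality of martingale increments gives $Q^\sharp=Q$. The table of Theorem 4.2 then contains the lossless implications of the Lipschitz case. The inequality $c_0>1$ shows that $Q^\sharp$ differs from $Q$ in general.

Power moduli illustrate the results. Let $1<q\le2$, $p=q/(q-1)$ and $c_q=(p/2)^{q-1}$. Define:

- $L_1$ and $L_2$, the least $L$ for which (1) and (2) hold with $Lr^q/q$;
- $L_3$ and $L_4$, the least $L$ for which (3) and (4) hold with $Lr^{q-1}$;
- $L_5$, the least $L$ for which (3\*) holds with $(u/L)^{p-1}$.

Then
$$L_2\le L_1\le L_3\le L_4\le L_5\le c_qL_2 .$$
By Theorem 4.2, when $\dim X\ge2$ the constant $c_q$ is best in each of the bounds $L_j\le c_qL_i$ with $i\in\{1,2\}$, $j\in\{3,4,5\}$ or with $i\in\{3,4\}$, $j=5$. The case $i=2$, $j=4$ is the result of [3] and [16] mentioned in the introduction. Theorem 5.3 and Proposition 5.4(a) add
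$$L_1\le c_0L_2,\qquad L_4\le(p/2)^{1/p}L_3 .$$
We do not claim that these last two constants are best for a fixed $q$.

Two questions remain open: the best modulus in $(3)\Rightarrow(4)$ on $\ell_1^2$ for a prescribed $\kappa$, and the value of $C(H)$ for Hilbert spaces. The existence of uniformly convex functions with prescribed growth on a given space is a separate matter, for which we refer to [5].

## References

[1] AZÉ (D.) and PENOT (J.-P.). — *Uniformly convex and uniformly smooth convex functions*, Ann. Fac. Sci. Toulouse Math. (6) **4** (1995), pp. 705-730.

[2] BAILLON (J.-B.) and HADDAD (G.). — *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math. **26** (1977), pp. 137-150.

[3] BERGER (G. O.), ABSIL (P.-A.), JUNGERS (R. M.) and NESTEROV (Yu.). — *On the quality of first-order approximation of functions with Hölder continuous gradient*, arXiv:2001.07946.

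[4] BORWEIN (J. M.). — *A note on ε-subgradients and maximal monotonicity*, Pacific J. Math. **103** (1982), pp. 307-314.

[5] BORWEIN (J. M.), GUIRAO (A. J.), HÁJEK (P.) and VANDERWERFF (J.). — *Uniformly convex functions on Banach spaces*, Proc. Amer. Math. Soc. **137** (2009), pp. 1081-1091.

[6] BRØNDSTED (A.) and ROCKAFELLAR (R. T.). — *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), pp. 605-611.

[7] BURKHOLDER (D. L.). — *Boundary value problems and sharp inequalities for martingale transforms*, Ann. Probab. **12** (1984), pp. 647-702.

[8] DECK (T.) and MUDARRA (C.). — *Differentiable convex extensions with sharp Lipschitz constants*, arXiv:2512.13324.

[9] GRELIER (G.) and RAJA (M.). — *On uniformly convex functions*, arXiv:2102.03086.

[10] KERDREUX (T.), D'ASPREMONT (A.) and POKUTTA (S.). — *Local and global uniform convexity conditions*, arXiv:2102.05134.

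[11] PISIER (G.). — *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), pp. 326-350.

[12] VLADIMIROV (A. A.), NESTEROV (Yu. E.) and CHEKANOV (Yu. N.). — *On uniformly convex functionals*, Vestnik Moskov. Univ., Ser. XV, **3** (1978), pp. 12-23.

[13] WACHSMUTH (D.) and WACHSMUTH (G.). — *A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces*, arXiv:2204.00282.

[14] ZĂLINESCU (C.). — *On uniformly convex functions*, J. Math. Anal. Appl. **95** (1983), pp. 344-374.

[15] ZĂLINESCU (C.). — *Convex analysis in general vector spaces*, World Scientific (2002).

[16] ZOLL (A.) and GRIMMER (B.). — *Inexactly smooth performance estimation and new optimized gradient methods*, arXiv:2606.01505.
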